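# How Many Neurons Win? Poisson–Dirichlet Masses and a Freezing Transition in Orthogonal Multi-Index Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a wide two-layer network learns an orthogonal multi-index target from standard initialization, parameter mass moves onto neurons aligned with the target directions. We ask how these neurons divide the mass. Every division is a global minimizer, so only the dynamics can decide. We answer the question for population gradient flow with weight decay, run to infinite time. For width $m$ and $r$ target directions, the answer depends on one parameter $\alpha$, an explicit multiple of $(\log m)^2/r$. If $\alpha<1$, the shares of the neurons in each direction converge to the Poisson–Dirichlet law $\mathrm{PD}(\alpha,0)$, and the trained network has effective width $r/(1-\alpha)$. If $\alpha\ge1$, every share vanishes, and it takes $m^{1-1/\sqrt\alpha+o(1)}$ neurons to carry half of the mass of a direction. Both phases occur at polynomial width. The proof identifies the trained masses with Gibbs weights of a random energy model, using a function of a neuron's norm and alignment that grows at a nearly constant rate throughout the plateau.

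## 1 Introduction

An overparameterized network has many ways to represent a small teacher. Consider the orthogonal multi-index target and the 2-homogeneous learner
$$f_*(x)=\sum_{i=1}^r\sigma(x_i),\qquad f_W(x)=\frac1m\sum_{j=1}^m|w_j|^2\sigma(\bar w_j^\top x),\qquad x\sim N(0,I_d).$$
Zhou, Xu, Du and Fazel [ZXDF26] showed that training from standard initialization is a competition for parameter mass. The total mass stabilizes early, and neurons that align with a target direction then take it from those that do not. Their analysis gives between one and $m^{o(1)}$ aligned neurons per direction, and follows only their combined mass.

There is a second competition, among the aligned neurons themselves. *How many of them survive, and with what shares?* Neither the loss nor the weight decay distinguishes one neuron of mass $a$ from many parallel neurons of total mass $a$. Yet this division decides whether the trained network is sparse, and whether its important neurons can be identified at initialization.

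**Theorem 1.1 (Informal version of Theorem 3.1).** *Let $\sigma(z)=|z|$ and $(\log m)^2/(3(\pi-3)r)\to\alpha\in(0,\infty)$. Gradient flow with weight decay converges to a global minimizer. For $\alpha<1$, the final shares in each direction are a softmax of the initial overlaps, and their law tends to $\mathrm{PD}(\alpha,0)$. For $\alpha\ge1$, no neuron keeps a positive share.*

### 1.1 Related works, key challenges and our contributions

**Counting winning neurons.** That well-initialized neurons win is a familiar explanation of lottery tickets [FC19, TJGM19]. Rigorous analyses bracket the winners between a set of sure neurons and a larger set of potential ones [LMZ20, AL21, ZXDF26]. Under small initialization, and without low-order Hermite components, [RNWL25] match each learned direction to a single neuron. Pinson [Pin26] derives an exponential dependence of norm on early alignment in a simplified dynamics, and conjectures that the resulting differences persist through the interacting phase. We prove such persistence for the present model and find the limiting law of the masses. To our knowledge, neither this law nor the transition at $\alpha=1$ was known.

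**The random energy model.** Normalized sums of random exponentials freeze onto a few terms below a critical temperature [Der81, BBM05], and the frozen weights are Poisson–Dirichlet [Rue87, PY97]. This part of our argument is classical. Our contribution is to derive such weights, and their temperature, from a noiseless interacting gradient flow.

**Resolving the race.** The winners align at times of order $\sqrt r$, and a delay of order one changes a mass by a constant factor. We therefore need differences of alignment times up to an additive $o(1)$. At this precision, terms of size $1/r$ in the growth rates matter, and these are error terms in [ZXDF26]. We must then carry the result through the competition for mass and on to infinite time.

**Comparison with related works on finite-width dynamics.** From [ZXDF26] we take the model, the use of sign symmetry, the Lotka–Volterra description, and two computations credited below. The truncated infinite-width reference goes back to [LMZ20], and our coupling follows [MHD+23, ZXDF26]. The works [GWB25, WY26] ask how wide a network must be for its *predictions* to follow the mean-field limit. Here the final predictions are the same in both phases, and the transition is in the weights. Unlike [ZXDF26], we do not modify the step size, but we use the population loss. Their parameter range corresponds to $\alpha=0$, which borders ours.

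## 2 Preliminaries and problem setup

**Notation.** We write $\bar w=w/|w|$. The vectors $w_\le$ and $w_>$ are the first $r$ and last $d-r$ coordinates of $w$, and $P$ projects onto the first $r$. Norms and inner products of functions are in $L^2(N(0,I_d))$. Limits are taken as $r\to\infty$, and "w.h.p." means with probability $1-o(1)$. Constants $c,C>0$, including those hidden in $O(\cdot)$ and $\asymp$, depend only on $\sigma,\lambda_0,\alpha$.

**Setup.** Let $\hat\sigma_k$ be the orthonormal Hermite coefficients of $\sigma$. Put $s_k=\hat\sigma_k^2$ and $s_+=\sum_{k\ge4}s_k$.

**Assumption 1 (Activation).** $\sigma$ is even, $s_0,s_2,s_4>0$, and $\sum_kk^{5/4}s_k<\infty$.

This covers $|z|$ and every other activation allowed in [ZXDF26]. With $\mathcal L(W)=\frac12\|f_W-f_*\|^2$, training follows
$$\dot w_j=-\lambda w_j-m\nabla_{w_j}\mathcal L(W),\qquad w_j(0)=z_j/\sqrt d,\quad z_j\overset{\text{iid}}\sim N(0,I_d),\tag{1}$$
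where $\lambda=\lambda_0r$ and $\lambda_0\in(0,2s_0)$ is fixed. The *mass* of neuron $j$ is $a_j=|w_j|^2/m$.

**Hermite decomposition.** For a measure $\nu$ on the sphere, let $f_\nu=\int\sigma(v^\top x)\,d\nu$, let $S$ be its total mass, and let $T_k=\int v^{\otimes k}d\nu$. Then $\|f_\nu-f_{\nu'}\|^2=\sum_ks_k\|T_k-T_k'\|_F^2$. We identify $v$ with $-v$. The network is $\nu=\sum_ja_j\delta_{\bar w_j}$ and the target is $\nu_*=\sum_{i\le r}\delta_{e_i}$. Define
$$\phi(w)=|w|^2\sigma(\bar w^\top x),\qquad g(p)=\sum_{n\ge2}s_{2n}p^n,\qquad H_\nu(w)=|w|^2\!\int g\big((\bar w^\top v)^2\big)d\nu(v).$$
Then (1) reads $\dot w_j=\nabla F_\nu(w_j)$, where, with $\kappa=s_0(r-S)-\lambda/2$,
$$F_\nu(w)=\langle f_*-f_\nu,\phi(w)\rangle-\tfrac\lambda2|w|^2=\kappa|w|^2+s_2w^\top(P-T_2)w+H_{\nu_*-\nu}(w).\tag{2}$$

Set $\theta=\lambda/(2(s_0r+s_2+s_+))$ and $a_*=1-\theta$. Both stay away from $0$ and $1$. For unit $u$, let
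$$V(u)=s_2|u_>|^2+s_+-\sum_{i\le r}g(u_i^2)\ \ge\ s_+\big(1-\max_{i\le r}u_i^2\big).$$
Since $\theta\langle f_*,\phi(u)\rangle-\lambda/2=-\theta V(u)$, the field and the excess $\mathcal E$ of the objective $\mathcal L+\lambda S/2$ over its minimum satisfy
$$F_\nu(u)=\langle a_*f_*-f_\nu,\phi(u)\rangle-\theta V(u),\qquad \mathcal E=\tfrac12\|f_\nu-a_*f_*\|^2+\theta\!\int V\,d\nu.\tag{3}$$
Along the flow, $\dot{\mathcal E}=-\int|\nabla F_\nu|^2d\nu$. Also, by (3),
$$a_*\sum_{i\le r}F_\nu(e_i)-\int F_\nu\,d\nu=\|f_\nu-a_*f_*\|^2+\theta\!\int V\,d\nu\ \ge\ \mathcal E.\tag{4}$$
The global minimizers are the networks whose neurons lie on the axes $\mathbb Re_1,\dots,\mathbb Re_r$, with total mass $a_*$ on each axis.

## 3 Main results

For $0<\alpha<1$, the law $\mathrm{PD}(\alpha,0)$ is obtained by ranking the points of a Poisson process of intensity $\alpha y^{-1-\alpha}dy$ on $(0,\infty)$ and dividing by their sum. Define the initial overlaps
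$$\ell_{ij}=\frac r2\cdot\frac{(z_j^\top e_i)^2}{|Pz_j|^2},\qquad i\le r,\ j\le m.$$

**Theorem 3.1 (Main result).** *Fix $\sigma$ satisfying Assumption 1, $\lambda_0\in(0,2s_0)$ and $\alpha\in(0,\infty)$. There is a constant $C_0$ such that the following holds. Let $r\to\infty$ with*
$$d\ge2r,\qquad m\ge d^{C_0},\qquad \frac{4s_4(\log m)^2}{s_+\,r}\to\alpha.$$
*Then w.h.p. the flow (1) converges to a global minimizer. Let $\pi_{ij}=(w_j(\infty)^\top e_i)^2/(ma_*)$ be the share of neuron $j$ in direction $i$, so that $\sum_j\pi_{ij}=1$. Fix $i$.*

*(a) If $\alpha<1$, then in probability*
$$\sum_{j=1}^m\Big|\pi_{ij}-\frac{e^{\ell_{ij}/\alpha}}{\sum_ke^{\ell_{ik}/\alpha}}\Big|\to0.$$
*The ranked shares converge in law, in $\ell^1$, to $\mathrm{PD}(\alpha,0)$. The limits for finitely many directions are independent.*

*(b) If $\alpha\ge1$, then $\max_j\pi_{ij}\to0$ in probability. The least number $n_i$ of neurons whose shares sum to at least $1/2$ satisfies $\log n_i/\log m\to1-1/\sqrt\alpha$ in probability.*

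Taking $m=d^{C_0}$ and $r\asymp\log^2d$ gives either phase at polynomial width. For $\sigma(z)=|z|$ we have $s_4=1/(12\pi)$ and $s_+=1-3/\pi$, which gives the constant in Theorem 1.1.

Averaging over directions gives a deterministic law for a single trained network.

**Corollary 3.2.** *Let $m_{\rm eff}=(\sum_ja_j)^2/\sum_ja_j^2$ at $t=\infty$. If $\alpha<1$, then in probability*
$$\frac1r\sum_{i,j}\pi_{ij}\,\delta_{\pi_{ij}}\Rightarrow\frac{\sin\pi\alpha}{\pi}\,y^{-\alpha}(1-y)^{\alpha-1}dy\ \text{ on }(0,1),\qquad \frac{m_{\rm eff}}r\to\frac1{1-\alpha}.$$
*If $\alpha\ge1$, then $m_{\rm eff}/r\to\infty$ in probability.*

| Phase | Largest share in a direction | Neurons carrying half of a direction | $m_{\rm eff}/r$ |
|---|---|---|---|
| $\alpha<1$ | random, of order one | bounded in probability | $1/(1-\alpha)$ |
| $\alpha\ge1$ | $o(1)$ | $m^{1-1/\sqrt\alpha+o(1)}$ | diverges |

At most $Mr$ neurons have share at least $1/M$. So for $\alpha<1$ and any $\delta>0$, some $O_\delta(r)$ neurons hold a $1-\delta$ fraction of all the mass, although the objective does not reward sparsity.

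## 4 Training dynamics and the race between neurons

### 4.1 A quantity with a constant growth rate

During the plateau, consider a neuron in the target subspace with squared norm $N$ and squared normalized coordinates $q_l$. Up to errors bounded in Appendix C, it follows
$$(\log N)'=4\sum_lg(q_l),\qquad(\log q_i)'=4\Big(g'(q_i)-\sum_lq_lg'(q_l)\Big).$$
The neuron first rotates and only then grows. To treat both periods together, define
$$\omega(p)=\frac{s_+-g(p)}{p(1-p)g'(p)},\qquad\chi(p)=\exp\Big(-\int_p^1\omega\Big).$$
Convexity of $g$ and $g(1)=s_+$ give
$$1\le p\,\omega(p)\le C/p,\qquad\omega(p)=\frac{s_+}{2s_4p^2}+O(1/p).\tag{5}$$
Substituting into the two equations,
$$\big(\log N\chi(q_i)\big)'=4(s_+-D_i),\qquad D_i=\sum_{l\ne i}\big(q_i\omega(q_i)\,q_lg'(q_l)-g(q_l)\big)\ge0.\tag{6}$$
Thus $N\chi(q_i)$ is an analogue of Fisher's reproductive value. It grows at the rate of an aligned neuron, less a drag $D_i$ from the other target directions. The sign of the drag gives an upper bound for every neuron. For typical neurons we will compute its integral.

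Put $\ell_c=\sqrt{s_+r/(4s_4)}$ and $h(\ell)=\log\chi(2\ell/r)$. By (5), for $\ell\ge1$,
$$h'(\ell)=\ell_c^2/\ell^2+O(1/\ell),\qquad h(\ell)=-\ell_c^2/\ell+O(\log r).\tag{7}$$
The largest overlaps lie near $\log m$, where $h'\to1/\alpha$. This is the inverse temperature in Theorem 3.1.

### 4.2 Training dynamics in stages

**Stage 1: subspace recovery and the race.** Almost all neurons stay close to a symmetric infinite-width *bulk*. The rare neurons with a large initial coordinate move in the field of this bulk. We stop when their total mass reaches about $e^{-\log^4r}$. By then nearly all of that mass is aligned (Appendix C).

**Stage 2: competition.** The aligned clusters displace the bulk. We compare the network with a reference system consisting of the bulk and one atom on each axis. In that system, the shares within an axis are constant (Appendix D).

**Stage 3: local convergence.** A dimension-free gradient inequality shows that the rest of the trajectory has length $o(1)$ (Appendix E).

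## 5 Coupling the reference dynamics and the finite network

The stopping point of Stage 1 is chosen for the coupling. Clusters of mass $\varepsilon$ perturb the bulk by about $\varepsilon$. Their growth to order one amplifies parameter errors by only $\varepsilon^{-1/2-o(1)}$, so the error stays small (Appendix F).

To state the outcome, let $L=\log m$ and $\ell_*=\min(L,\ell_c)$. Call a pair $(i,j)$ *clean* if $\ell_{ij}\ge\ell_*/2$ and the unit vector $v$ in the direction of $(z_j^\top e_l)_{l\le r,\,l\ne i}$ satisfies
$$\|v\|_\infty^2\le(\log^2r)/r,\qquad\big|r\|v\|_4^4-3\big|\le1/\log r.$$
Appendix B defines a deterministic scale $\bar Z$ for the sum $\sum_je^{h(\ell_{ij})}$.

**Proposition 5.1.** *In the setting of Theorem 3.1, w.h.p. the flow converges to a global minimizer, and there are numbers $p_{ij}\ge0$ with the following properties.*

*(a) $\max_i\sum_j\big|\pi_{ij}-p_{ij}/\sum_kp_{ik}\big|=o(1)$.*

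*(b) $p_{ij}\le Ce^{h(\ell_{ij})}$ for all $i,j$.*

*(c) $p_{ij}=\exp\big(h(\ell_{ij})-\frac{3\ell_c^2}{4\ell_{ij}^2}+o(1)\big)$ uniformly over the clean pairs, except for a set of pairs on which $e^{h(\ell_{ij})}$ sums to at most $e^{-c\sqrt r}\bar Z$.*

This reduces the theorem to a statement about the initialization.

## 6 Conclusion

Gradient flow selects a global minimizer whose masses are the Gibbs weights of a random energy model, with temperature proportional to $(\log m)^2/r$. The trained network concentrates on $O(r)$ neurons exactly when this temperature is below one.

We have not treated finite samples, zero weight decay, or $\alpha=0$. For $\alpha=0$ we expect a single winner in most directions. In that regime the slowest directions can lag so far behind that the bulk starts to align with them, and our Stage 2 analysis does not apply.

## A Omitted results and proofs for Sections 2 and 3

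**Choice of parameters.** Set
$$Q=\delta_0\ell_*,\qquad\bar t=\frac r{s_4\ell_*},\qquad t_1=C_1\log d,\qquad\varepsilon=e^{-\log^4r}.$$
We first choose $\delta_0\le1/2$ small, then $C_1$ large, and $C_0$ last. No other constant depends on $C_0$. The quantities $L,\ell_c,\ell_*,Q,\bar t$ are all of order $\sqrt r$, and a large $C_0$ makes $t_1/\sqrt r$ as small a constant as needed.

### A.1 Bounds on the field

Let $M_p(\nu)=\sup_{|\xi|=1}\int(\xi^\top v)^pd\nu$, and write $u=\bar w$.

**Lemma A.1.**

*(a) $\|\phi(w)-\phi(w')\|\le C(|w|+|w'|)|w-w'|$. Hence $|\nabla(F_\nu-F_{\nu'})(w)|\le C\|f_\nu-f_{\nu'}\|\,|w|$.*

*(b) For $p\in\{2,4,6\}$ and even $k\ge p$, the Hessian of $|w|^2\int(u^\top v)^kd\nu$ has norm at most $CkM_p(\nu)$.*

*(c) For every $k_0\ge2$,*
$$\|\nabla^2(F_\nu-F_{\nu'})\|\le Ck_0^2\|f_\nu-f_{\nu'}\|+Ck_0^{-1/4}\big(M_2(\nu)+M_2(\nu')\big).$$

*(d) If $\nu$ is invariant under coordinate sign flips, then $M_p(\nu)\le C\max_l\int v_l^pd\nu$. The $l$-th partial derivative of the function in (b) is then at most $CkM_p(\nu)|w_l|$ in absolute value.*

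*(e) If $\nu=\sum_{i\le r}B_i\delta_{e_i}$ with $B_i\in\mathbb R$, and $B_l=0$ for $l>r$, then*
$$\partial_lH_\nu=2w_l\Big[B_lg'(u_l^2)-\sum_iB_i\big(u_i^2g'(u_i^2)-g(u_i^2)\big)\Big],\qquad\|\nabla^2H_\nu\|\le C\max_i|B_i|u_i^2.$$
*As $u\to\pm e_i$, uniformly in $d$,*
$$\nabla^2H_{\delta_{e_i}}\to2s_+e_ie_i^\top-\sum_{k\ge4}(k-2)s_k(I-e_ie_i^\top).$$

*Proof.* Part (a) follows from
$$\|\sigma(u^\top x)-\sigma(v^\top x)\|^2=2\sum_ks_k\big(1-(u^\top v)^k\big)\le C|u-v|^2.$$

Let $\rho=u^\top v$ and $v_\perp=v-\rho u$. As computed in [ZXDF26], the Hessian of $|w|^2(u^\top v)^k$ is
$$J_k=2\rho^kuu^\top+(2-k)\rho^k(I-uu^\top)+k\rho^{k-1}(uv_\perp^\top+v_\perp u^\top)+k(k-1)\rho^{k-2}v_\perp v_\perp^\top.$$
For unit $\xi$ this gives
$$|\xi^\top J_k\xi|\le Ck\,\rho^{p-2}\big(\rho^2+(\xi^\top v)^2\big).$$
For $|\rho|\ge1/2$, use $k\rho^{k-2}(1-\rho^2)\le C$. For $|\rho|<1/2$, use $k^2\rho^{k-p}\le C$. Young's inequality now gives (b).

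Taking $p=4$ and $v=e_i$ gives the Hessian bound in (e). The limit in (e) holds because $\sum_ks_kJ_k$ converges uniformly. The gradient formula is a direct differentiation.

For (c), the formula for $J_k$ shows that degree $k\le k_0$ contributes at most $Ck_0^2s_k\|T_k-T_k'\|_F$. Sum these by Cauchy–Schwarz, and use (b) and Assumption 1 for $k>k_0$.

For (d), the Khintchine and Jensen inequalities give
$$\int(\xi^\top v)^pd\nu\le C\int\Big(\sum_l\xi_l^2v_l^2\Big)^{p/2}d\nu\le C\sum_l\xi_l^2\int v_l^pd\nu.$$
The function in (b) is even in $w_l$, so its $l$-th partial derivative vanishes at $w_l=0$. Integrate the Hessian bound. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.2

We use Proposition 5.1 and the notation and estimates of Appendix B. Fix $i$ and put $y_j=\ell_{ij}-\ell_m$.

By (8), the points $y_j$ converge to a Poisson process of intensity $e^{-y}dy$ on every half-line $[-M,\infty)$. All the corresponding pairs are clean w.h.p. A given neuron exceeds $\ell_m-M$ in two given directions with probability at most $(1-4(\ell_m-M)/r)^{(r-2)/2}=m^{-2+o(1)}$. So the limiting processes of different directions are independent.

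**The case $\alpha<1$.** Here $\ell_*=L$, so (7) and (9) give $\bar Z=e^{h(\ell_m)}r^{O(1)}$. Clean pairs with $|y_j|\le M$ are therefore not among the exceptions in Proposition 5.1(c). For these pairs,
$$p_{ij}=e^{h(\ell_m)-3/(4\alpha)}\,e^{y_j/\alpha+o(1)}.$$

On $[\ell_*/2,\ell_m]$ we have $h'\ge1/\alpha-o(1)$. By (8) and (9),
$$\mathbb E\sum_je^{h(\ell_{ij})-h(\ell_m)}\mathbf 1\{y_j<-M\}\le C\int_{-\infty}^{-M}e^{(1/\alpha-1-o(1))y}dy+o(1).$$
The density bound of Appendix B gives the same estimate for $\mathbb E\sum_je^{y_j/\alpha}\mathbf 1\{y_j<-M\}$. Also $\mathbb P(\max_jy_j>M)\le Ce^{-M}$.

Let $r\to\infty$ and then $M\to\infty$. Proposition 5.1(a,b) gives the softmax formula. The map $y\mapsto e^{y/\alpha}$ sends the limiting process to the one defining $\mathrm{PD}(\alpha,0)$. With the same tail estimate, this proves (a).

**The case $\alpha\ge1$.** Proposition 5.1(b,c) and Lemma B.1 give
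$$\frac{p_{ij}}{\sum_kp_{ik}}\le\frac{Ce^{h(\ell_{ij})}}{Z_i^{\rm cl}},\qquad Z_i^{\rm cl}\ge\bar Z/4=me^{-2\ell_c+o(\sqrt r)}.$$

Fix $\delta\in(0,1)$. The function $\ell+\ell_c^2/\ell$ has its minimum at $\ell_c$. By Markov's inequality, the neurons with $|\ell_{ij}-\ell_c|>\delta\ell_c$ have total share $o(1)$ w.h.p. The other neurons number at most $me^{-(1-\delta)\ell_c+o(\sqrt r)}$ w.h.p., and each has normalized weight at most $e^{(1+\delta)\ell_c+o(\sqrt r)}/m$.

Since $\delta$ is arbitrary and $\ell_c/L\to1/\sqrt\alpha$, this gives the claim on $n_i$. For $\alpha>1$ it also gives $\max_j\pi_{ij}\to0$.

For $\alpha=1$, the largest normalized weight is w.h.p. at most $C\max_je^{y_j}/\sum_{y_j\ge-M}e^{y_j}$. In the Poisson limit, the denominator diverges almost surely as $M\to\infty$. This proves (b).

**The corollary.** For continuous $\psi$ on $[0,1]$, let $X_i=\sum_j\pi_{ij}\psi(\pi_{ij})$, and set $X_i=0$ if the flow does not converge to a minimizer. These variables are bounded and exchangeable.

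For $\alpha<1$, their covariances tend to zero. Their mean tends to the integral of $\psi$ against $\mathrm{Beta}(1-\alpha,\alpha)$, which is the law of a size-biased pick from $\mathrm{PD}(\alpha,0)$ [PY97]. Chebyshev's inequality gives the first limit.

Finally, $m_{\rm eff}=r^2/\sum_{i,j}\pi_{ij}^2$. Take $\psi(y)=y$. The limiting mean of $X_i$ is $1-\alpha$ for $\alpha<1$, and $0$ for $\alpha\ge1$. ∎

## B Initialization

Each $\ell_{ij}$ has density $\mathsf p(\ell)=c_r\ell^{-1/2}(1-2\ell/r)^{(r-3)/2}$ on $(0,r/2)$, where $c_r\to\pi^{-1/2}$. Thus $\mathsf p(\ell)\le C\ell^{-1/2}e^{-\ell}$, with a matching lower bound for $\ell=O(\sqrt r)$. Define $\ell_m$ by $m\mathsf p(\ell_m)=1$. Then $\ell_m=L-O(\log r)$, and
$$m\mathsf p(\ell_m+y)\to e^{-y}\ \text{locally uniformly},\qquad m\mathsf p(\ell_m+y)\le Ce^{-y}\ \text{ if }\ell_m+y\ge\ell_*/2.\tag{8}$$
The vector $v$ in the definition of a clean pair is uniform on its sphere and independent of $\ell_{ij}$. It satisfies the two required bounds with probability $1-o(1)$.

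Let $\ell_-=\ell_m-2\log\log r$ and $\bar Z=m\,\mathbb E[e^{h(\ell)};\ \ell_*/2\le\ell\le\ell_-]$. The function $\ell+\ell_c^2/\ell$ decreases up to $\ell_c$ and increases afterwards. Hence (7) gives
$$\log(\bar Z/m)=-\ell_*-\ell_c^2/\ell_*+O(\log r),\qquad m\,\mathbb E[e^{h(\ell)};\ \ell<\ell_*/2]\le e^{-c\sqrt r}\bar Z.\tag{9}$$
Put $Z_i=\sum_je^{h(\ell_{ij})}$ and $Z=\sum_iZ_i$. Let $Z_i^{\rm cl}$ be the part of $Z_i$ coming from clean pairs.

Let $\mathcal K$ be the set of $z\in\mathbb R^d$ such that $\|z\|_\infty^2\le Q$ and, in each of $z_\le$ and $z_>$, at least half of the coordinates have $|z_l|\ge1/2$. Call neuron $j$ *rare* if $z_j\notin\mathcal K$. The neuron of a clean pair is rare on the event below.

**Lemma B.1.** *W.h.p. the following hold.*

*(a) Every neuron has $|z_\le|^2=(1+o(1))r$, $|z_>|^2=(1+o(1))(d-r)$ and $\max_i\ell_{ij}\le\ell_m+2\log r$.*

*(b) At most $me^{-Q/3}$ neurons are rare.*

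*(c) $\bar Z/4\le Z_i^{\rm cl}\le Z_i\le r^C\bar Z$ for all $i$, and $Z_i\le r^{1/20}\bar Z$ for at least $3r/4$ indices.*

*Proof.* Part (a) follows from chi-square concentration, $L=o(r)$, and (8).

For (b), $\mathbb P(|z_l|\ge1/2)>0.6$ gives $\mathbb P(\mathcal K^c)\le2de^{-Q/2}+2e^{-cr}\le e^{-0.4Q}$. Apply Markov's inequality.

For (c), note that $h'$ is bounded above $\ell_*/2$. The expected number of overlaps in $[\ell_--1,\ell_-]$ is of order $\log^2r$, so $\bar Z\ge c\,e^{h(\ell_-)}\log^2r$. The clean terms with $\ell_{ij}\le\ell_-$ are independent, bounded by $e^{h(\ell_-)}$, and have total mean $(1-o(1))\bar Z$. Chernoff's bound gives $Z_i^{\rm cl}\ge\bar Z/4$ except with probability $e^{-c\log^2r}$.

For the upper bounds, the terms with $\ell_{ij}\le\ell_-$ have total mean at most $2\bar Z$. The number of other terms has mean $O(\log^2r)$, and by (a) each is at most $r^C\bar Z$. Markov's inequality and a union bound give $Z_i\le r^C\bar Z$ for all $i$.

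For a single $i$, w.h.p. $\max_j\ell_{ij}\le\ell_m+\log\log r$, and the same argument gives $Z_i\le(\log r)^C\bar Z$ w.h.p. Apply Markov's inequality to the number of indices for which this fails. ∎

## C Stage 1: subspace recovery and the race

### C.1 The bulk

The bulk has a particle $\tilde w_t(z)$ for each $z\in\mathcal K$, started at $z/\sqrt d$. Its measure is $\tilde\nu_t=\mathbb E[|\tilde w_t|^2\delta_{\tilde w_t/|\tilde w_t|};\ z\in\mathcal K]$ with $z\sim N(0,I_d)$. Its particles follow $\nabla\tilde F_t$, where $\tilde F_t=F_{\tilde\nu_t}$.

By Lemma A.1, this is a locally Lipschitz equation in $L^\infty(\mathcal K;\mathbb R^d)$. The solution is global, because $\mathcal E$ decreases and bounds the mass. By uniqueness, it is invariant under signed permutations within each coordinate block. So $\tilde T_2=\mathrm{diag}(bI_r,b_\perp I_{d-r})$. With $\kappa$ evaluated on the bulk, define
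$$\Gamma=e^{4\int_0^t(\kappa+s_2(1-b))},\qquad\Gamma_\perp=e^{4\int_0^t(\kappa-s_2b_\perp)},\qquad\bar\eta=\frac{r\Gamma}{r\Gamma+(d-r)\Gamma_\perp},\qquad\Theta=e^{4s_+\int_0^t\bar\eta}.$$

**Lemma C.1.** *The following hold on $[0,\bar t]$.*

*(a) $1/2\le\tilde S\le a_*r+C$ and $(\log\tilde S)'=4\kappa+O(1)$. For $t\ge1$, $\tilde S=a_*r+O(1)$.*

*(b) $\tilde w_l^2\asymp z_l^2\Gamma/d$ for $l\le r$, and $\tilde w_l^2\asymp z_l^2\Gamma_\perp/d$ for $l>r$. Moreover,*
$$\frac{\|\tilde w\|_\infty^2}{|\tilde w|^2}\le\frac{CQ}r,\qquad\tilde S\asymp\frac{r\Gamma}{d\bar\eta},\qquad M_4(\tilde\nu)\le\frac Cr,\qquad M_6(\tilde\nu)\le\frac C{r^2}.$$

*(c) $\Lambda:=(\operatorname{logit}\bar\eta)'\in[c,C]$. For $t\ge t_1$, $1-\bar\eta\le d^{-20}$ and $\Gamma\asymp d$.*

*(d) For any $w$, put $u=\bar w$ and $E(u)=2\sum_{i\le r}(u_i^2g'(u_i^2)-g(u_i^2))$. There is $R(t,u)=O(1/r)$, independent of $l$, such that*
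$$\frac{\partial_l\tilde F}{w_l}=\begin{cases}\frac12(\log\Gamma)'+2g'(u_l^2)-E(u)+R(t,u)+O(u_l^2/r+r^{-2}),&l\le r,\\[2pt] \frac12(\log\Gamma_\perp)'-E(u)+O(1/r),&l>r.\end{cases}$$

*Proof.* (a) Since $d\ge2r$, we have $\|\tilde T_2\|\le\tilde S/r$. By (2),
$$(\log\tilde S)'=4\kappa+O(1+\tilde S/r),\qquad\kappa=s_0(a_*r-\tilde S)+O(1).$$
Since $\tilde S(0)=1-o(1)$, comparison with the logistic equation proves (a).

(b) Suppose the coordinate estimates hold up to some time with ratios in $[1/e,e]$. The definition of $\mathcal K$ gives $\tilde w_l^2/|\tilde w|^2\le Cz_l^2/r$. Averaging over $z$ gives the estimate on $\tilde S$, and hence $\Gamma,\Gamma_\perp\le Cd$. Therefore $\int v_l^pd\tilde\nu\le Cr^{1-p/2}$, and Lemma A.1(d) bounds $M_4$ and $M_6$.

By Lemma A.1(d,e), $(\log\tilde w_l^2)'$ differs from $(\log\Gamma)'$ or $(\log\Gamma_\perp)'$ by $O(Q/r)$. The accumulated difference is $O(Q\bar t/r)=O(\delta_0)$, with a constant independent of $\delta_0$. For small $\delta_0$ it is below $1/2$, so the estimates persist.

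(c) We have $\Lambda=4s_2(1-b+b_\perp)$, $b\le a_*+C/r$ and $\operatorname{logit}\bar\eta(0)\ge-\log d$. Take $C_1$ large, and use (a) and (b).

(d) The target contributes the terms in Lemma A.1(e). The bulk contributes $O(1/r)$ in degree four and $O(r^{-2})$ in the higher degrees. By symmetry, $\int(w^\top v)^4d\tilde\nu$ equals $B\sum_{l\le r}w_l^4$ plus a function of $(|w_\le|^2,w_>)$, where $B=\int(v_1^4-3v_1^2v_2^2)d\tilde\nu=O(1/r)$. So the degree-four contribution depends on $l\le r$ only through $-4s_4Bu_l^2$. ∎

### C.2 One neuron in the field of the bulk

Let $w$ start from a point satisfying Lemma B.1(a). Suppose that, on an initial part of $[0,\bar t]$,
$$|\dot w-\nabla\tilde F_t(w)|\le\zeta(t)|w|,\qquad\zeta\le d^{-20}\text{ for }t\le t_1,\qquad\zeta\le r^{-20}\text{ for }t>t_1.$$
Write
$$u=\bar w,\qquad\eta=|u_\le|^2,\qquad q_l=\frac{w_l^2}{|w_\le|^2}\ (l\le r),\qquad q=\max_lq_l,\qquad N=\frac{d|w_\le|^2}{r\Gamma}.$$
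Say that $w$ is *captured by $i\le r$* when $u_i^2\ge2/3$.

**Lemma C.2.** *On this interval:*

*(a) $|w|^2\le CrN$, $N\ge1/2$ and $(\log N)'\le C$.*

*(b) If $q_i(t)=q(t)$, then $N\chi(q)\le C\Theta\,\chi(q_i(0))$ at time $t$.*

*(c) Capture is permanent. After capture by $i$, the ratio $\vartheta=|w-w_ie_i|/|w_i|$ obeys $\vartheta'\le-c\vartheta+C\zeta$. Before capture,*
$$N\le Ce^{Q/100}\big(1+(\Theta\chi(q(0)))^{3/4}\big).$$

*(d) Suppose the neuron is clean for $i$, with overlap $\ell$. Then $q_i=q$ throughout, and $N\ge c\,\Theta e^{h(\ell)}$. After capture,*
$$N\chi(q)=\Theta\exp\Big(h(\ell)-\frac{3\ell_c^2}{4\ell^2}+o(1)\Big).$$

*Proof.* **Step 1: entering the subspace.** Lemma C.1(d) gives
$$(\operatorname{logit}\eta)'=\Lambda+4\sum_lq_lg'(\eta q_l)+O(1/r)+O\big(\zeta/\sqrt{\eta(1-\eta)}\big).\tag{10}$$
Thus $\eta\ge1/d$, and its logit increases at a rate bounded below until $1-\eta\le d^{-20}$. For large $C_1$ this happens by $t_1$. Afterwards $1-\eta\le r^{-20}$. Consequently $\beta:=\eta(1-\eta)^{1/4}$ has $\int\beta\,dt=O(1)$, and $\beta\le r^{-5}$ after $t_1$.

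**Step 2: motion within the subspace.** Assumption 1 and $1-\eta^n\le(n(1-\eta))^{1/4}$ give
$$|g'(\eta p)-\eta g'(p)|+|g(\eta p)-\eta g(p)|\le C\beta p^2.$$
Put $\hat w=w_\le/|w_\le|$. The common terms of Lemma C.1(d), including $R$, cancel in the equation for $\hat w$. Using $q\ge1/r$, we obtain
$$(\log N)'=4\eta\sum_lg(q_l)+O(\beta q+1/r),\tag{11}$$
$$\hat w_l'=2\hat w_l\Big[\eta\Big(g'(q_l)-\sum_kq_kg'(q_k)\Big)+O(\beta q^2+q/r)\Big]+\epsilon_l,\qquad|\epsilon|\le r^{-19}.\tag{12}$$
In particular $q'\le Cq^2$. Since $q(0)\le3L/r$ and $t_1/\sqrt r$ is small, $q\le6L/r$ up to $t_1$. Hence
$$\int(\beta q+1/r)\,dt=o(1).\tag{13}$$

By (10), the logits of $\eta$ and $\bar\eta$ differ by at most $o(1)+C\int_0^{t_1}\sum_lq_l^2=O(1)$ until one of $\eta,\bar\eta$ reaches $1-d^{-20}$. Both are $1-O(r^{-20})$ afterwards. Since $\int\bar\eta(1-\bar\eta)\,dt=O(1)$, this gives $\eta\asymp\bar\eta$ and
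$$\int|\eta-\bar\eta|\,dt\le o(1)+C\int_0^{t_1}\sum_lq_l^2\,dt=O(1).\tag{14}$$
So $|w|^2=r\Gamma N/(d\eta)\asymp\tilde SN$. With $N(0)=1+o(1)$, (11) and (13), this proves (a).

**Step 3: the upper bound.** Since $g'$ increases, (12) gives $(\log(q/q_i))'\ge-O(\beta q+1/r)$ almost everywhere on $\{q_i\ge q/2\}$. If $q_i(t)=q(t)$, then (13) forces $q_i\ge q/2$ on all of $[0,t]$.

Now repeat the calculation (6) with (11) and (12). The error in $(\log q_i)'$ is multiplied by $q_i\omega(q_i)\le C/q$, so (13) controls its integral. Thus
$$N\chi(q_i)=\chi(q_i(0))\exp\Big(4\int_0^t\eta\,(s_+-D_i)+o(1)\Big).\tag{15}$$
Part (b) follows from $D_i\ge0$ and (14).

**Step 4: capture.** If $u_i^2\ge2/3$, then by Lemma C.1(d) the growth rate of coordinate $i$ exceeds every other rate by a constant. This gives the inequality for $\vartheta$ and the permanence of capture.

Before capture, $q\le3/4$, by Steps 1 and 2. Also $\sum_lg(q_l)\le s_+q$. Fix a constant $\delta\in(0,1/2)$ with $4s_+\delta\bar t\le Q/100$, and let $\tau>t_1$ be the first time that $q=\delta$. By (11), $N\le Ce^{Q/100}$ up to $\tau$. From $\tau$ until capture, $N\le Ce^{Q/100+3s_+(t-\tau)}$.

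By (a) and (b), $\Theta(\tau)\chi(q(0))\ge c$. Therefore $e^{4s_+(t-\tau)}\le C\Theta(t)\chi(q(0))$, which proves (c).

**Step 5: the drag on a clean neuron.** Let $v(t)$ be the normalized vector of the coordinates $l\le r$, $l\ne i$. Work as long as
$$\|v\|_\infty^2\le2(\log^2r)/r,\qquad q_i\ge q_i(0)/2,\qquad1-q_i\ge r^{-1/2}.$$
Then $q=q_i$, and (12) gives $v_l'=v_l\,O(\|v\|_\infty^2+\beta q+1/r)+O(r^{-18})$. Hence $v_l(t)=(1+o(1))v_l(0)+O(r^{-17})$. This preserves the first condition and gives $\|v\|_4^4=(3+o(1))/r$.

For $Y=1/q$, equation (12) gives
$$Y'=-(4+o(1))\,\eta\,(1-q)\frac{g'(q)}q+O(\beta q+1/r).$$
By (13), the second condition also persists. Since $(1-q)g'(q)/q=2s_4+O(q)$, this equation and (5) give
$$(Y^2/2)'=-(8s_4+o(1))\,\eta Y+O(1),\qquad D_i=(3s_++o(1))\frac Yr+O(1/r).$$

If the third condition ever fails, the neuron is captured, and by (c) we have $1-q\le Cr^{-1/2}$ from then on. During that period $D_i=O(1/r)$, which contributes $o(1)$ to the integral.

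Since $Y(0)=r/(2\ell)\asymp\sqrt r$, integration gives $\int\eta D_i=O(1)$ at all times. After capture it gives
$$4\int_0^t\eta D_i=\frac{3s_+Y(0)^2}{4s_4r}+o(1)=\frac{3\ell_c^2}{4\ell^2}+o(1).$$
Finally, $\sum_lq_l^2=O((\log^2r)/r)$ up to $t_1$, so the integral in (14) is $o(1)$. Part (d) follows from (15) and $\chi\le1$. ∎

## D Stage 2: competition

Fix a constant $K$. Call $(t_2,A)$ *admissible* if:

- $t_2\in[t_1,\bar t]$ is an integer and $A\in(\varepsilon^2\mathbb N)^r$;
- $r^{-K}\le A_i/\varepsilon\le r^K$ for every $i$;
- the set $\mathcal I=\{l:A_l\le r^{1/10}\min_iA_i\}$ has at least $3r/4$ elements.

At time $t_2$, add atoms $A_i\delta_{e_i}$ to the bulk and let the combined system follow its own field. We keep the notation $\tilde F,\tilde f,\tilde S,\tilde{\mathcal E}$ for it. Let $A_i(t)$ be the atom masses, and let $b_l(t)=\mathbb E[\tilde w_l^2;\ \mathcal K]$. Define
$$t_q=t_2+\frac{\log^4r-(K+3)\log r}{4s_+},\qquad t_3=t_q+\log^3r.$$

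**Lemma D.1.** *Uniformly over admissible pairs:*

*(a) On $[t_2,t_3]$, the atoms stay on their axes, $\tilde S\le r$, $\|\nabla^2\tilde F\|\le C$, and bulk particles have $|\tilde w|^2\le r^2$.*

*(b) On $[t_2,t_q]$, $b_1\asymp1$. Every bulk particle, and every solution of $\dot{\tilde w}=\nabla\tilde F(\tilde w)$ on a target axis, satisfies*
$$(\log|\tilde w|)'\le\tfrac12(\log b_1)'+2s_++o(1).$$
*On the ball of radius $|\tilde w|/r$ about such a particle, $\nabla^2\tilde F\preceq\big((\log|\tilde w|)'+o(1)\big)I$.*

*(c) At $t_3$, $\tilde{\mathcal E}=o(1)$ and $\max_i|A_i-a_*|=o(1)$.*

*Proof.* **Step 1: the equations.** The system remains invariant under sign flips and under permutations of the last $d-r$ coordinates. In particular, the atoms stay on their axes.

At $t_2$ we have $\tilde S=a_*r+O(1)$ and $\|\tilde T_k\|_F^2\le\|\tilde T_2\|_F^2=O(r)$ for even $k\ge2$. Hence $\tilde{\mathcal E}=O(r)$, at $t_2$ and at all later times. It follows that $\tilde S=a_*r+O(\sqrt r)$, and that the nonconstant parts of $\tilde f$ and $f_*$ have squared norm $O(r)$. Therefore
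$$\kappa'=-4s_0\int\tilde F\,d\tilde\nu=-4s_0\big(\kappa\tilde S+O(r)\big).$$
This gives $|\kappa|\le C$ and $\tilde S=a_*r+O(1)$.

Work as long as every bulk direction has $\|u\|_\infty^2\le r^{-1/3}$. By Lemma A.1(d,e), with $A_l=0$ for $l>r$,
$$\begin{aligned}(\log A_i)'&=4\big(\kappa+s_2(1-A_i-b_i)+s_+(1-A_i)\big)+O(\iota),\\(\log\tilde w_l^2)'&=4\big(\kappa+s_2(\mathbf 1_{l\le r}-A_l-b_l)\big)+O(\iota),\end{aligned}\tag{16}$$
where $\iota=r^{-1/3}(1+\max_l(A_l+b_l))$. The second equation also holds for $(\log b_l)'$. At a maximal $A_l+b_l$, these equations give a negative derivative above a large constant. So $A_l+b_l\le C$ and $\int_{t_2}^{t_3}\iota=o(1)$. In particular, $\tilde w_l^2\asymp z_l^2b_l$ throughout.

**Step 2: the bulk stays spread out.** We use a one-sided version of the logarithmic-spread argument of [ZXDF26]. For $i,l\le r$, put
$$\Psi_{il}=\big(\log(A_l/A_i)\big)_++\big(\log(b_i/b_l)\big)_+.$$
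By (16), up to $O(\iota)$, its derivative almost everywhere is:

- $4s_+(A_i-A_l)$ if both terms are positive;
- $4(s_2+s_+)(A_i-A_l)+4s_2(b_i-b_l)$ if only the first is positive;
- $-4s_2(A_i-A_l+b_i-b_l)$ if only the second is positive;
- zero otherwise.

Each of these is nonpositive. The $b_i(t_2)$ are equal, so
$$\Psi_{il}(t)\le\big(\log(A_l(t_2)/A_i(t_2))\big)_++o(1).\tag{17}$$
Thus $\max_{i\le r}b_i\le2r^{1/10}b_l$ for $l\in\mathcal I$.

Every $z\in\mathcal K$ has $z_l^2\ge1/4$ for at least $r/4$ indices in $\mathcal I$. So bulk directions satisfy $u_i^2\le CQr^{-0.9}=O(r^{-0.4})$ for $i\le r$. For $i>r$ they satisfy $u_i^2\le CQ/r$. The working condition therefore holds until $t_3$. Part (a) follows from Lemma A.1(b) and $|\tilde w|^2\le CQ\tilde S$.

**Step 3: before $t_q$.** By (16), $(\log(A_i/b_i))'=4s_+(1-A_i)+O(\iota)$. So $A_i\le Cr^{-3}$ up to $t_q$. During this time, $(\log(b_i/b_l))'=-4s_2(b_i-b_l)+O(\iota)$ for $i,l\le r$, which gives $b_i/b_l=1+o(1)$.

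It follows that $b_i\le a_*+o(1)$, so $b_{r+1}/b_1$ decreases. The last $d-r$ coordinates therefore keep an $o(1)$ fraction of each particle's squared norm, and $b_i=a_*+o(1)$ for $i\le r$. We also obtain $A_i(t_q)\ge r^{-C}$.

The quadratic part of $\tilde F$ has Hessian eigenvalues $\frac12(\log b_1)'+o(1)$ on the target subspace, and smaller eigenvalues off it. By Lemma A.1, the remaining Hessian is $o(1)$ near a bulk particle, and at most $(2s_++o(1))I$ near an axis. By (16), $(\log|\tilde w|)'$ equals $\frac12(\log b_1)'+o(1)$ for a bulk particle, and is larger by $2s_+$ on an axis. This proves (b).

**Step 4: convergence.** Let $S_{\rm b}$ be the bulk mass. Consider the Volterra function [HS98]
$$\mathcal H=\sum_{i\le r}\Big(A_i-a_*-a_*\log\frac{A_i}{a_*}\Big)+S_{\rm b}.$$
By (4), $\mathcal H'\le-4\tilde{\mathcal E}$. Hence $\mathcal H\le\mathcal H(t_q)\le Cr\log r$ after $t_q$. Some $A_l$ is therefore at least $r^{-C}$. By (17), so is every $A_i$, with a larger $C$.

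Since $V\ge s_+/2$ on the bulk and $b_i\le C$, formula (3) gives
$$\tilde{\mathcal E}\ge c\Big(\sum_i(A_i-a_*)^2+S_{\rm b}\Big)\ge\frac{c'\mathcal H}{\log r}.$$
Thus $\mathcal H(t_3-1)\le r^2e^{-c\log^2r}$. As $\tilde{\mathcal E}$ is nonincreasing, $\tilde{\mathcal E}(t_3)\le\mathcal H(t_3-1)/4$. This proves (c). ∎

## E Stage 3: local convergence

The next lemma is a gradient inequality of the kind proved in [Chi22]. We need its constants to be independent of $r$, $d$ and $m$.

**Lemma E.1.** *There is a constant $\mathcal E_0>0$ such that $\mathcal E\le\mathcal E_0$ implies $\int|\nabla F_\nu|^2d\nu\ge c\,\mathcal E$. From such a point at time $t$, the flow converges to a global minimizer, and*
$$\frac1m\sum_j|w_j(\infty)-w_j(t)|^2\le C\mathcal E(t).$$

*Proof.* For unit $u$, let $i(u)$ be a nearest target axis and $\varrho(u)$ the angle to it. Then $V\ge c\varrho^2$, so $\int\varrho^2d\nu\le C\mathcal E$. Let $A_i=\nu\{i(u)=i\}$. We have
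$$\sum_i|A_i-(T_2)_{ii}|\le2\int\varrho^2d\nu,\qquad\|T_2-a_*P\|_F^2\le C\mathcal E.$$
Hence $\sum_i(A_i-a_*)^2\le C\mathcal E$ and $A_i\asymp1$.

The spherical Hessian of a function $G$ is the tangential Hessian of its 2-homogeneous extension minus $2G\cdot I$. By Lemma A.1(e), the spherical Hessian of $V$ is at least $s_+$ wherever $\varrho\le\delta_1$, for some constant $\delta_1>0$. By Lemma A.1(c), the function $\langle a_*f_*-f_\nu,\phi(u)\rangle$ and its spherical Hessian tend to zero with $\mathcal E$, uniformly in the dimensions.

For small $\mathcal E_0$, formula (3) therefore shows two things. First, $F_\nu$ is geodesically concave on each cap $\{\varrho\le\delta_1\}$. Second, $|F_\nu(e_i)|\le|F_\nu(u)|$ for $u$ outside the caps. In either case,
$$F_\nu(e_{i(u)})\le F_\nu(u)+C\varrho(u)|\nabla F_\nu(u)|,$$
where we used $2|F_\nu(u)|\le|\nabla F_\nu(u)|$. By (4),
$$\begin{aligned}\mathcal E&\le\int\Big(\frac{a_*}{A_{i(u)}}F_\nu(e_{i(u)})-F_\nu(u)\Big)d\nu\\&\le C\int\big(|A_{i(u)}-a_*|+\varrho\big)|\nabla F_\nu|\,d\nu\le C\sqrt{\mathcal E}\Big(\int|\nabla F_\nu|^2d\nu\Big)^{1/2}.\end{aligned}$$
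This is the gradient inequality. It shows that $\mathcal E\to0$. It also bounds the speed $(\frac1m\sum_j|\dot w_j|^2)^{1/2}$ by $-C(\sqrt{\mathcal E})'$, and integration gives the last claim. ∎

## F Coupling the reference dynamics with the finite network

### F.1 Sampling and stability

**Lemma F.1.** *W.h.p.,*
$$\Big\|\frac1m\sum_{j:\,z_j\in\mathcal K}\phi(\tilde w_t(z_j))-\mathbb E[\phi(\tilde w_t(z));\ \mathcal K]\Big\|\le m^{-1/3}$$
*for the bulk on $[0,\bar t]$, and simultaneously for every admissible continuation on its interval $[t_2,t_3]$.*

*Proof.* Each reference system is deterministic. The summands have norm at most $Cr^2$ and are $Cr^3$-Lipschitz in time. Hoeffding's inequality in Hilbert space [Pin94] states that an average of $m$ independent centered vectors of norm at most $B$ exceeds $s$ in norm with probability at most $2e^{-ms^2/(2B^2)}$. Apply it with $s=m^{-1/3}/2$. Take a union bound over a time grid of mesh $1/m$ and the $e^{O(r\log^4r)}$ admissible pairs. This suffices because $m\ge e^{c\sqrt r}$. ∎

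The simultaneous bound allows us to choose the continuation after seeing the finite network.

Let $f,F$ denote the output and field of the finite network. Consider a reference system of mass at most $r$, on an interval of length at most $r$. For $j$ in a set $\mathcal C$, pair $w_j$ with a solution $\tilde w_j$ of $\dot{\tilde w}=\nabla\tilde F(\tilde w)$. Put
$$\Delta_{\max}=\max_{j\in\mathcal C}\frac{|w_j-\tilde w_j|}{|\tilde w_j|},\qquad G=\frac1m\sum_{j\in\mathcal C}\big(\phi(w_j)-\phi(\tilde w_j)\big),\qquad\mathrm{err}=\|f-\tilde f-G\|.$$

**Lemma F.2.** *Suppose there are functions $\gamma\ge0$ and $\mu$, and numbers $\mathsf A,\mathsf B\ge1$, such that for every $j\in\mathcal C$:*

- *$\nabla^2\tilde F\preceq((\log|\tilde w_j|)'+\gamma)I$ on the ball of radius $|\tilde w_j|/r$ about $\tilde w_j$, and $\int\gamma\le\log\mathsf A$;*
- *$(\log|\tilde w_j|)'\le\mu$, and the integral of $\mu$ over every subinterval is at most $\log\mathsf B$.*

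*Then, as long as $\Delta_{\max}\le1/r$ and $\|f-\tilde f\|\le r^{-20}$,*
$$\|f-\tilde f\|+\Delta_{\max}\le Cr^2\mathsf A^2\mathsf B\,\big(\Delta_{\max}(\text{start})+\sup\mathrm{err}\big).$$

*Proof.* Both systems have mass $O(r)$, since $|S-\tilde S|\le C\|f-\tilde f\|$. Lemma A.1(c) with $k_0=r^8$ gives $\|\nabla^2(F-\tilde F)\|\le C/r$.

Write $\delta_j=w_j-\tilde w_j$ and $\Delta^2=\frac1m\sum_{\mathcal C}|\delta_j|^2$. We have
$$\dot\delta_j=\nabla\tilde F(w_j)-\nabla\tilde F(\tilde w_j)+\nabla(F-\tilde F)(w_j).$$
Since $F-\tilde F=-\langle f-\tilde f,\phi(\cdot)\rangle$, Taylor's formula gives
$$\frac1m\sum_{\mathcal C}\delta_j^\top\nabla(F-\tilde F)(w_j)\le-\langle f-\tilde f,G\rangle+\frac Cr\Delta^2\le\frac{\mathrm{err}^2}4+\frac Cr\Delta^2.$$
Hence $(\Delta^2)'\le2(\mu+\gamma+C/r)\Delta^2+\mathrm{err}^2/2$. Lemma A.1(a) also gives
$$\|f-\tilde f\|\le\mathrm{err}+C\sqrt r\,\Delta,\qquad\Big(\frac{|\delta_j|}{|\tilde w_j|}\Big)'\le\gamma\frac{|\delta_j|}{|\tilde w_j|}+C\|f-\tilde f\|.$$
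Initially $\Delta\le C\sqrt r\,\Delta_{\max}$. Apply Grönwall's inequality first to $\Delta^2$ and then to each relative error. ∎

### F.2 Proof of Proposition 5.1

Work on the events of Lemmas B.1 and F.1. By (9) and Lemma B.1(c),
$$\ell_*\le\log(m/Z)\le3\ell_c^2/\ell_*=\tfrac34s_+\bar t.$$
For large $C_0$ we have $\log\Theta(t_1)\le\ell_*/2$ and $\log\Theta(\bar t)\ge2s_+\bar t$. Let $t_2$ be the largest integer with $\Theta(t_2)Z/m\le\varepsilon$. Then $t_1+\log^5r\le t_2\le\bar t$ and $\Theta(t_2)Z/m\asymp\varepsilon$.

**Stage 1.** Pair each non-rare neuron with $\tilde w_t(z_j)$. Work as long as $\Delta_{\max}\le1/r$ and $\|f-\tilde f\|$ is at most $d^{-21}$ up to $t_1$ and at most $r^{-21}$ afterwards. Then Lemma C.2 applies to every neuron, with $\zeta=C\|f-\tilde f\|$.

By Lemma C.2(b), the captured neurons satisfy $\frac1m\sum N_j\le C\Theta Z/m$. For the uncaptured rare neurons, Lemma C.2(c), Lemma B.1(b) and Hölder's inequality give, for $t\le t_2$,
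$$\frac1m\sum N_j\le Ce^{Q/100}\big(e^{-Q/3}+e^{-Q/12}(\Theta Z/m)^{3/4}\big)\le e^{-Q/14}.\tag{18}$$
The quantity $\mathrm{err}$ is at most the sampling error plus $C$ times the mass of the rare neurons. Hence
$$\mathrm{err}\le Cr\,\Theta Z/m+e^{-Q/15}.$$

On $[0,t_1]$, we have $\nabla^2\tilde F=2\kappa I+O(1)$ and $(\log|\tilde w_j|)'=2\kappa+O(1)=\frac12(\log\tilde S)'+O(1)$. So Lemma F.2 applies with $\mathsf A,\mathsf B\le d^C$. For large $C_0$, it gives
$$\|f-\tilde f\|+\Delta_{\max}\le d^Ce^{-Q/15}\le e^{-Q/16}\le d^{-22}.$$

On $[t_1,t_2]$, Lemmas A.1 and C.1 give $(\log|\tilde w_j|)'=\frac12(\log\Gamma)'+O(Q/r)$. They give the same upper bound for the Hessian near $\tilde w_j$. Since $\Gamma\asymp d$, we may take $\mathsf A,\mathsf B=O(1)$, and
$$\|f-\tilde f\|+\Delta_{\max}\le Cr^3\varepsilon\le\varepsilon^{0.95}.$$
These bounds improve on the working conditions, which therefore hold up to $t_2$.

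**The clusters.** Let $G_i$ be the set of rare neurons captured by $i$ at time $t_2-\log^5r$. By Lemma C.2(c), at $t_2$ they are within angle $\varepsilon^{0.9}$ of the $i$-th axis. Call the remaining rare neurons *stray*. By (18) and Lemma C.2(a), at $t_2$ both $\frac1m\sum_{\rm stray}N_j$ and the stray mass are at most $e^{-Q/16}$.

Define
$$p_{ij}=\mathbf 1\{j\in G_i\}\,N_j(t_2)/\Theta(t_2).$$
Lemma C.2(b) gives part (b) of the proposition. Lemma C.2(d) gives the formula in (c) for clean pairs with $j\in G_i$. The neuron of any other clean pair is stray, and a neuron is clean for at most one direction. By Lemma C.2(d), the sum of $e^{h(\ell_{ij})}$ over these pairs is at most
$$Cme^{-Q/16}/\Theta(t_2)\le Ce^{-Q/16}Z/\varepsilon\le e^{-c\sqrt r}\bar Z.$$
This proves (c).

At $t_2$, the masses within $G_i$ are proportional to the $p_{ij}$, up to factors $1+o(1)$. Their total $\hat A_i$ satisfies
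$$\hat A_i\asymp\frac{r\varepsilon}Z\sum_jp_{ij},\qquad cZ_i^{\rm cl}\le\sum_jp_{ij}\le CZ_i.$$
Round $\hat A_i$ up to a multiple $A_i$ of $\varepsilon^2$. By Lemma B.1(c), the pair $(t_2,A)$ is admissible for a deterministic constant $K$.

**Stage 2.** Use this continuation as the reference, and keep the pairing of the non-rare neurons. For $j\in G_i$, start $\tilde w_j$ on the nearer half of the $i$-th axis, with squared norm $|w_j(t_2)|^2A_i/\hat A_i$. Together these particles form the $i$-th atom, and they all grow by the same factor. At $t_2$ we have $\Delta_{\max}\le C\varepsilon^{0.9}$.

Under the working conditions of Lemma F.2, Lemma D.1(a) bounds every growth rate by a constant. So the stray mass stays below $e^{-Q/17}$ until $t_3$, and $\mathrm{err}\le\varepsilon$.

On $[t_2,t_q]$, Lemma D.1(b) allows $\gamma=o(1)$ and $\mu=\frac12(\log b_1)'+2s_++o(1)$. On $[t_q,t_3]$, we may take $\gamma=\mu=C$. Therefore $\mathsf A=\varepsilon^{-o(1)}$ and $\mathsf B=\varepsilon^{-1/2-o(1)}$. Lemma F.2 gives
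$$\|f-\tilde f\|+\Delta_{\max}\le\varepsilon^{1/3},$$
which again improves on the working conditions. So this bound holds up to $t_3$.

The mass $S=\langle f,1\rangle/\hat\sigma_0$ is a linear function of $f$. Hence $\mathcal E(t_3)=\tilde{\mathcal E}(t_3)+O(r\varepsilon^{1/3})=o(1)$. By Lemma D.1(c), uniformly over $i$ and $j\in G_i$,
$$\frac{(w_j(t_3)^\top e_i)^2}{ma_*}=(1+o(1))\frac{p_{ij}}{\sum_kp_{ik}}.\tag{19}$$

**Stage 3.** By Lemma E.1, the flow converges to a global minimizer, and $\frac1m\sum_j|w_j(\infty)-w_j(t_3)|^2=o(1)$. The diagonal entries of $T_2$ are bounded at both times. So Cauchy–Schwarz gives
$$\max_i\frac1m\sum_j\big|(w_j(\infty)^\top e_i)^2-(w_j(t_3)^\top e_i)^2\big|=o(1).$$
Combining this with (19) and $\sum_j\pi_{ij}=1$ proves part (a). ∎
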